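\documentclass[reqno,a4paper,11pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\newcommand{\ft}{\mathcal F}
\newcommand{\Lp}{\mathcal L}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Phaseless sampling and quasi-analyticity]{Phaseless lattice sampling of compactly supported functions: a counterexample and the quasi-analytic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{26E10, 42C30, 94A12, 94A20}
\keywords{phaseless sampling, quasi-analytic windows, uniqueness problem}

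\begin{abstract}
Grohs, Liehr and Shafkulovska asked whether, for a given window, the functions supported in a compact set are determined by the modulus of their short-time Fourier transform on some lattice. We show that the answer is negative. There are Schwartz windows on $\R$, arbitrarily close to the Gaussian, whose spectrogram determines every square-integrable function, while no lattice suffices for the functions supported in any interval. We also find the exact regularity that guarantees a rectangular lattice. Every nonzero quasi-analytic window admits one, and finitely many window positions are enough. This fails in every non-quasi-analytic class of the scale we consider.
\end{abstract}

\maketitle

\section{Introduction}

For $f,g\in L^2(\R)$, the short-time Fourier transform (STFT) of $f$ with window $g$ is
$$
V_gf(x,\xi)=\int_\R f(t)\overline{g(t-x)}e^{-2\pi i\xi t}\,dt .
$$
In ptychography one observes only $|V_gf|$, and only on a discrete set $U\subseteq\R^2$. These data do not change when $f$ is multiplied by a unimodular constant. We write $f\sim h$ if $f$ and $h$ differ by such a factor, and use the terminology of \cite{GLS}.

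\begin{definition}
Let $g\in L^2(\R)$ and $X\subseteq L^2(\R)$. We call $U\subseteq\R^2$ a uniqueness set for phase retrieval in $X$ with window $g$ if any $f,h\in X$ with $|V_gf|=|V_gh|$ on $U$ satisfy $f\sim h$.
\end{definition}

The whole plane is a uniqueness set in $L^2(\R)$ for many windows; see \cite{DJLT} for recent progress. A lattice never is \cite{AW,GLbarrier}. One can avoid this obstruction by sampling on other sets \cite{GLsqrt,GO,DGLT}, by using several windows \cite{CLSZ}, or by restricting the signal to a space $L^2(K)$ with $K$ compact.

The last approach succeeds for the Gaussian \cite{GLinj,W1}. Grohs, Liehr and Shafkulovska \cite{GLS} extended it to bandlimited windows and to products of Gaussians with functions of exponential type. Their criterion is the completeness in $C(K)$ of lattice translates of the functions
$$
g_\omega(t)=g(t-\omega)\overline{g(t)},\qquad \omega\in K-K .
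$$
They asked about general windows in \cite[Problem 1.2]{GLS}. With the obvious necessary condition added, the question reads as follows.

\begin{problem}\label{problem}
Let $K$ be compact, and suppose that $\R^2$ is a uniqueness set for phase retrieval in $L^2(K)$ with window $g$. Must some lattice be one as well?
\end{problem}

The linear theory suggests that moderate smoothness and decay should be enough, since a nonzero Schwartz window generates a Gabor frame on every sufficiently fine lattice \cite{Gro}. On the other hand, all the window classes treated in \cite{GLS} consist of entire functions. Our aims are to
\begin{enumerate}
\item[(a)] decide Problem \ref{problem}, allowing arbitrary lattices,
\item[(b)] determine how much regularity of the window guarantees a uniqueness set of the form $a\Z\times b\Z$.
\end{enumerate}

\section{Main results}

\subsection{A window for which every lattice fails}

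The first result answers Problem \ref{problem}.

\begin{theorem}\label{thm:A}
There is a Schwartz function $\gamma$ such that, for all real $s$ outside a countable set, the window $g(t)=e^{-\pi t^2}+s\gamma(t)$ has the following properties.
\begin{enumerate}
\item[(i)] $\R^2$ is a uniqueness set for phase retrieval in $L^2(\R)$ with window $g$.
\item[(ii)] If $K\subseteq\R$ is compact with nonempty interior, then no lattice in $\R^2$ is a uniqueness set for phase retrieval in $L^2(K)$ with window $g$.
\end{enumerate}
\end{theorem}

The window depends neither on $K$ nor on the lattice. The counterexamples of \cite{AW,GLbarrier} are superpositions of time-frequency shifts of the reflected window, and a support constraint excludes them. Theorem \ref{thm:A} exhibits an obstruction that persists on arbitrarily short intervals.

\subsection{Quasi-analytic windows}

By a \emph{weight} we mean an even function $\sigma$ on $\R$, with $\sigma(0)=0$ and $\sigma>0$ elsewhere, such that $\sigma(r)/r$ is nonincreasing and $\sigma(r)/\sqrt r$ is nondecreasing for $r>0$. Set
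$$
\mathcal A_\sigma=\Big\{g\in L^2(\R):\int_\R|\hat g(\xi)|e^{\sigma(\xi)}\,d\xi<\infty\Big\}\subseteq C^\infty(\R),
$$
where $\hat g(\xi)=\ft g(\xi)=\int g(t)e^{-2\pi i\xi t}dt$. The weight is \emph{quasi-analytic} if
$$
\int_1^\infty\frac{\sigma(r)}{r^2}\,dr=\infty .
$$

\begin{theorem}\label{thm:B}
Let $\sigma$ be a quasi-analytic weight, let $0\ne g\in\mathcal A_\sigma$, and let $K$ be compact with $\diam K>0$. For every sufficiently small $a>0$ there is a finite set $\Lambda\subseteq a\Z$ such that $\Lambda\times b\Z$ is a uniqueness set for phase retrieval in $L^2(K)$ with window $g$ whenever $0<b\le 1/(2\diam K)$.
\end{theorem}

This covers every nonzero window with exponentially decaying Fourier transform. Examples are the Hermite functions, the bandlimited functions, $1/\cosh t$, $1/(1+t^2)$ and $e^{-t^4}$. Finitely many translates are never complete in $C(K)$ when $K$ is infinite, so the criterion of \cite{GLS} cannot give such a statement. For the Gaussian, uniqueness from three suitable parallel lines was proved in \cite{W2}.

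\subsection{Sharpness}

Quasi-analyticity cannot be weakened in Theorem \ref{thm:B}.

\begin{theorem}\label{thm:C}
Let $\sigma$ be a weight that is not quasi-analytic, and let $K$ be compact with nonempty interior. There is a compactly supported $g\in\mathcal A_\sigma$ such that $\R^2$ is a uniqueness set for phase retrieval in $L^2(K)$ with window $g$, but no set $a\Z\times\R$ is.
\end{theorem}

The last two theorems combine to give a characterization.

\begin{corollary}
Let $\sigma$ be a weight and let $K$ be compact with nonempty interior. Problem \ref{problem} has a positive answer with a rectangular lattice for all $g\in\mathcal A_\sigma$ if and only if $\sigma$ is quasi-analytic.
\end{corollary}

For instance, among the weights $\sigma(r)=|r|/\log^\beta(e^{2\beta}+|r|)$, $\beta>0$, this happens precisely for $\beta\le1$.

\section{Proof and discussion of Theorems \ref{thm:A} and \ref{thm:C}}

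We write $T_xg=g(\cdot-x)$, $e_M(t)=e^{2\pi iMt}$ and $D=\frac1{2\pi i}\frac d{dt}$. The Fourier transform of $|V_gf|^2$ at $(\eta,\omega)$ equals
\begin{equation}\label{eq:amb}
\widehat{f_\omega}(\eta)\,\overline{\widehat{g_\omega}(\eta)},
\end{equation}
both factors are continuous in $(\eta,\omega)$, and the functions $f_\omega$ determine $f$ up to $\sim$. These facts are standard; see \cite{GLS,DJLT}.

For a polynomial $m$ put $[\rho,m(D)]w=\rho\, m(D)w-m(D)(\rho w)$. If $w\in C_c^\infty$ and $u=m(D)w$, then
\begin{equation}\label{eq:defect}
V_gu(x,\xi)-m(\xi)V_gw(x,\xi)=\ft\big([\overline{T_xg},m(D)]w\big)(\xi).
\end{equation}
If $m$ is real, then $|V_g(w+iu)|=|V_g(w-iu)|$ wherever this \emph{defect} vanishes. We shall drive the defect to zero on $U$ by an iteration. In each step the window receives small oscillations at many high frequencies. Matching oscillations in $u$ then allow us to correct the defect at different window positions independently.

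\subsection{Weights, frequencies and polynomials}

Every weight $\sigma$ is increasing on $[0,\infty)$, subadditive, and satisfies
\begin{equation}\label{eq:scale}
\min(s,\sqrt s)\,\sigma(r)\le\sigma(sr)\le\max(s,\sqrt s)\,\sigma(r),\qquad s>0.
\end{equation}
Fix a weight $\Omega$ that is not quasi-analytic. For $p>0$ consider the submultiplicative norms
$$
\|\rho\|_{(p)}=\int e^{p\Omega}\,d|\hat\rho|,
$$
where $\hat\rho$ may be a measure. Let $\mathcal D_\Omega$ be the space of compactly supported $\varphi$ with $|\hat\varphi|\le C_pe^{-p\Omega}$ for every $p$. By a theorem of Beurling \cite[Ch.~I]{Bj}, for each compact interval and each neighbourhood of it, $\mathcal D_\Omega$ contains a function $0\le\zeta\le1$ that equals $1$ on the interval and is supported in the neighbourhood.

For $R$ with $N=\Omega(R)\ge1$ define
$$
\ell_R(\xi)=N\log(2+|\xi|/R).
$$
From \eqref{eq:scale} and $\log(1+s)\le\min(s,\sqrt s)$ we obtain, for $A,Q\ge1$,
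\begin{gather}
\ell_R(\xi+\eta)\le\ell_R(\xi)+\Omega(\eta),\qquad A\ell_R\le C_AN+\tfrac14\Omega,\label{eq:l1}\\
Q^{-1}\ell_{QR}\le\ell_R\le Q^{-1/2}(1+\log_2Q)\,\ell_{QR}.\label{eq:l2}
\end{gather}

\begin{lemma}\label{lem:freq}
For every large $n$ and every $\Delta\ge2n$ there are $M_0=0$ and $M_1,\dots,M_n\in[0,n^4\Delta/2]$ such that
\begin{enumerate}
\item[(a)] $|M_l+M_{l'}-M_j-M_{j'}|\ge\Delta$ unless $\{l,l'\}=\{j,j'\}$;
\item[(b)] $\big|\sum_{l=1}^ne_{M_l}(x)\big|\le n^{2/3}$ for $n^{-1/2}\le|x|\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_l=l+3nl^2$ and $M_l=2\Delta a_l+\beta_l$, where $\beta_0=0$ and $\beta_l\in[0,n]$. The sum $a_l+a_{l'}$ determines $l+l'$ and $l^2+l'^2$, which gives (a).

Choose $\beta_1,\dots,\beta_n$ independently and uniformly, and let $S(\theta,x)=\sum_{l=1}^ne^{2\pi i(a_l\theta+\beta_lx)}$. For $|x|\ge n^{-1/2}$ its expectation has modulus at most $n^{1/2}$. By Hoeffding's inequality, $|S(\theta,x)|>n^{2/3}/2$ has probability at most $4e^{-cn^{1/3}}$. The Lipschitz constant of $S$ is $O(n^4)$. A union bound over a net of polynomial size therefore yields a choice with $|S|\le n^{2/3}$ for all $\theta\in[0,1]$ and $n^{-1/2}\le|x|\le n$. Take $\theta=2\Delta x$ modulo $1$.
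\end{proof}

The next lemma produces a polynomial that imitates $m$ near some points and a constant near others. Polynomials are needed because $m(D)$ must not enlarge supports.

\begin{lemma}\label{lem:glue}
Let $A\ge1$, and let $n$ be sufficiently large in terms of $A$. Let $N=\Omega(R)\ge1$, $\Delta=n^{18}R$ and $R'=n^{22}R$. Let $S\subseteq[-R',R']$ consist of at most $n+1$ points at mutual distance at least $\Delta$. Let $m$ be a real polynomial with $|m|\le e^{A\ell_R}$, and let $0\le c\le e^{\sqrt nN}$. Then there is a real polynomial $m^+$ with $|m^+|\le e^{\ell_{R'}}$ and
\begin{equation}\label{eq:glue}
|m^+(s+\xi)-m_s(\xi)|\le e^{-nN+\Omega(\xi)/2},\qquad\xi\in\R .
\end{equation}
Here $m_s=m$ if $s\in S$, and $m_s=c$ if $|s|\le R'$ and $\operatorname{dist}(s,S)\ge\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:scale}, $\Omega(\Delta)\ge n^9N$ and $\Omega(R')\ge n^{11}N$. Let $q=\lceil n^{10}N\rceil$ and let $k(\tau)=Z^{-1}(1-(\tau/4R')^2)^q$ be the Landau kernel, normalized to have integral $1$ over $[-4R',4R']$. Then $Z\ge4R'/\sqrt q$. Set
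$$
P(\xi)=\int_{-\Delta/2}^{\Delta/2}k(\xi-\tau)\,d\tau .
$$
We have $0\le P\le1$ on $[-3R',3R']$, and on all of $\R$
\begin{equation}\label{eq:P}
|P(\xi)|\le(2+|\xi|/R')^{3q}\le e^{(6/n)\ell_{R'}(\xi)} .
\end{equation}
If $s=0$ or $\Delta\le|s|\le2R'$, we claim that
\begin{equation}\label{eq:P2}
|P(s+\xi)-\delta_{s,0}|\le e^{-2nN+\Omega(\xi)/4}.
\end{equation}
For $|\xi|\le\Delta/4$, the left side is at most the mass of $k$ on $\Delta/4\le|\tau|\le4R'$. This is at most $2\sqrt q\,e^{-n^2N/256}\le e^{-2nN}$. For $\Delta/4\le|\xi|\le R'$, the left side is at most $1$ and the right side is at least $1$. For $|\xi|\ge R'$, use \eqref{eq:P} and $\ell_{R'}(s+\xi)\le2\Omega(\xi)$.

Now define
$$
m^+(\xi)=c+\sum_{s'\in S}P(\xi-s')\big(m(\xi-s')-c\big).
$$
For $|s|\le2R'$ we have $\ell_R(s+\xi)\le\ell_R(\xi)+N\log(2+2n^{22})$. By \eqref{eq:l1} this gives $|m(s+\xi)|+c\le e^{2\sqrt nN+\Omega(\xi)/4}$. Together with \eqref{eq:P2}, this proves \eqref{eq:glue}. Finally, \eqref{eq:P}, \eqref{eq:l2} and $\ell_{R'}(\xi-s')\le3\ell_{R'}(\xi)$ give $\log|m^+|\le o(1)\ell_{R'}$ as $n\to\infty$.
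\end{proof}

\subsection{The iteration}

Let $n_k\to\infty$ be integers to which Lemma \ref{lem:freq} applies. Let $R_0=1$, $R_1\ge2$, and put
$$
R_{k+1}=n_k^{22}R_k,\qquad N_k=\Omega(R_k),\qquad \eps_k=e^{-\Omega(R_{k-1})}\qquad(k\ge1).
$$
Let $M_{k,l}\in[0,R_{k+1}/2]$ be the frequencies of Lemma \ref{lem:freq} for $n=n_k$ and $\Delta=n_k^{18}R_k$. Given Schwartz functions $g^{(1)}$ and $\chi_k$, with $\chi_k$ real, define
\begin{equation}\label{eq:window}
g^{(k+1)}=g^{(k)}+\eps_k\chi_k\sum_{l=1}^{n_k}e_{M_{k,l}} .
\end{equation}

\begin{proposition}\label{prop:it}
Suppose that $g^{(k)}\to g$ in $L^2(\R)$. Let $I$ be a compact interval of positive length. Let $U$ be either $a\Z\times\R$ or a lattice that meets $\{0\}\times\R$ only at the origin, and let $\Lambda$ be its projection to the first coordinate.

Assume that there are functions $0\le\lambda_k\le\lambda_{k+1}\le1$ on $\Lambda$, numbers $X_k\ge1$ and $\theta_k\ge0$, and constants $C_p$, such that for all large $k$, all $x\in\Lambda$ and all $p>0$:
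\begin{enumerate}
\item[(H1)] $T_x\chi_k=\lambda_k(x)\psi_{k,x}$ on $I$, where $\|\psi_{k,x}-1\|_{(p)}\le C_p\theta_k$;
\item[(H2)] $\overline{T_xg^{(k)}}=\lambda_k(x)G_{k,x}$ on $I$, where $\|G_{k,x}\|_{(p)}\le e^{C_pN_k}$;
\item[(H3)] $\lambda_k(x)\le2e^{-N_k^2/2}\lambda_{k+1}(x)$ if $|x|>X_k$;
\item[(H4)] $X_k^4\le n_k\le e^{N_k}$, and the numbers $\tau_k=\sqrt{X_kR_k}\,(\eps_k+\theta_k)$ are summable.
\end{enumerate}
Then $U$ is not a uniqueness set for phase retrieval in $L^2(I)$ with window $g$.
\end{proposition}

\begin{proof}
Call a function $y$ \emph{$(A,R)$-tame} if it is supported in $I$ and $|\hat y|\le v$, where $v=e^{A\ell_R-\Omega}$. By \eqref{eq:l1},
\begin{equation}\label{eq:mod}
v(\xi+\eta)\le v(\xi)e^{(A+1)\Omega(\eta)},\qquad\text{hence}\qquad|\widehat{\rho y}|\le\|\rho\|_{(A+1)}\,v .
\end{equation}
We shall find a constant $A_0\ge2$ and, for $k\ge k_0$, real polynomials $m_k$ and functions $w_k$ with the following properties:
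\begin{enumerate}
\item[(I1)] $|m_k|\le e^{A_0\ell_{R_k}}$, and $w_k$ is $(A_0,R_k)$-tame;
\item[(I2)] $\big|\ft([\overline{T_xg^{(k)}},m_k(D)]w_k)(\xi)\big|\le\eps_k^2\lambda_k(x)$ for $(x,\xi)\in U$;
\item[(I3)] $B_k:=\sup_{\eta\in\R} e^{-\Omega(\eta)}\|m_k(D+\eta)w_k\|_2\le2$.
\end{enumerate}
We write $u_k=m_k(D)w_k$. Fix $0\le\varphi\in\mathcal D_\Omega$ supported in $I$ with $\|\varphi\|_2=1$.

\textbf{Step 1: the initial pair.}
Let $k=k_0$ be large. Apply Lemma \ref{lem:glue} with $A=1$, $R=R_k$, $S=\{0\}$, $m=1$, $c=0$ and a fixed number $n=n_*$. Call the result $m_k$, and put $w_k=\varphi+e_{\Delta_*}\varphi$ with $\Delta_*=n_*^{18}R_k$.

By (H2), $|\hat\varphi|$ and $|\widehat{G_{k,x}\varphi}|$ are at most $e^{CN_k-\Omega}$, and $\|G_{k,x}\|_\infty\le e^{CN_k}$. Hence \eqref{eq:glue} gives
$$
e^{-\Omega(\eta)}\|m_k(D+\eta)w_k-\varphi\|_2+\|[G_{k,x},m_k(D)]w_k\|_2\le e^{(C-n_*)N_k},
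$$
with $C$ independent of $n_*$ and $k$. Fix $n_*\ge C+3$. Then (I2) holds for large $k$, and (I1) holds with $A_0=n_*^{22}$ by \eqref{eq:l2}. Moreover, as $k_0\to\infty$,
\begin{equation}\label{eq:start}
B_{k_0}\le1+o(1),\qquad\|u_{k_0}-\varphi\|_2\to0,\qquad\langle\varphi,e_{\Delta_*}\varphi\rangle\to0 .
\end{equation}

Assume now that (I1)--(I3) hold for some large $k$. We drop the index $k$ and write $\Delta=n^{18}R$, $R'=R_{k+1}$. The word \emph{tame} will mean $(A,R)$-tame with $A$ independent of $k$ and $k_0$. The constants $C$ are also independent of $k$ and $k_0$. Since $\ell_R\ge N\log2$, tameness is preserved by factors $e^{CN}$. It is also preserved by $m(D)$ and, by \eqref{eq:mod}, by multiplication with
$$
\Gamma_{0,x}=\eps^{-1}G_x,\qquad\Gamma_{j,x}=e_{M_j}(x)\psi_x\quad(1\le j\le n).
$$
With this notation, \eqref{eq:window} becomes
\begin{equation}\label{eq:newwindow}
\overline{T_xg^{(k+1)}}=\eps\lambda(x)\sum_{j=0}^n\Gamma_{j,x}\,e_{-M_j}\quad\text{on }I .
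\end{equation}

\textbf{Step 2: the errors to be removed.}
Let $\Lambda'=\{x\in\Lambda:|x|\le X,\ \lambda(x)\neq0\}$. For $0\le j\le n$ set
$$
r_{j,x}=-[\Gamma_{j,x},m(D)]w,\qquad U_j=\{(x,\xi+M_j):(x,\xi)\in U,\ x\in\Lambda'\}.
$$
The functions $r_{j,x}$ are tame. By (I2), $|\hat r_{0,x}(\xi)|\le\eps$ on $U_0$. For $j\ge1$ we use the identity
$$
[\rho,m(D)]w=\int e_\eta\,\big(m(D)-m(D+\eta)\big)w\;d\hat\rho(\eta)
$$
with $\rho=\psi_x-1$. By (I3) and (H1) it gives $\|\hat r_{j,x}\|_\infty\le C\|r_{j,x}\|_2\le C\theta$.

Equip $U_j$ with counting measure if $U$ is a lattice, and with length measure otherwise. A horizontal strip of height $1$ meets $U_j$ in measure at most $CX$. For $|\xi|\ge CR$, tameness gives $|\hat r_{j,x}(\xi)|\le e^{-\Omega(\xi)/2}$, and $\Omega(\xi)\ge N\sqrt{|\xi|/R}$. Therefore
\begin{equation}\label{eq:r}
\int_{U_j}|\hat r_{j,x}(\xi)|^2\le CXR\,(\eps+\theta+e^{-N})^2\le C\tau^2 .
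\end{equation}

\textbf{Step 3: interpolation.}
Fix $j$ and put $J=\{1,\dots,n\}\setminus\{j\}$. We construct tame functions $y_{j,l}$, $l\in J$, with
\begin{equation}\label{eq:interp}
\sum_{l\in J}\ft(\Gamma_{l,x}y_{j,l})(\xi)=\hat r_{j,x}(\xi)\ \text{ on }U_j,\qquad
\sum_{l\in J}\|y_{j,l}\|_2^2\le\frac{C\tau^2}{n}.
\end{equation}
Let $\kappa=|J|^{-1}\sum_{l\in J}e_{M_l}$. Then $|\kappa|\le\kappa(0)=1$, and $|\kappa(x)|\le2n^{-1/3}$ for $n^{-1/2}\le|x|\le2X$. By (H4), $Xn^{-1/3}\to0$ and $\theta\to0$ as $k\to\infty$.

Suppose first that $U=a\Z\times\R$. The matrix $(\kappa(x-x'))_{x,x'\in\Lambda'}$ differs from the identity by at most $1/2$, both on $\ell^2$ and on $\ell^\infty$. The functions $r_{j,x}/\psi_x$ are tame, by a Neumann series for $1/\psi_x$. Solve $\sum_{x'}\kappa(x-x')b_{x'}=r_{j,x}/\psi_x$ and set
$$
y_{j,l}=|J|^{-1}\sum_{x\in\Lambda'}e_{M_l}(-x)\,b_x .
$$
These functions are tame and satisfy the identity in \eqref{eq:interp}. The bound follows from \eqref{eq:r}, because $\sum_l\|y_{j,l}\|_2^2=|J|^{-1}\sum_{x,x'}\kappa(x-x')\langle b_{x'},b_x\rangle$.

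Suppose next that $U$ is a lattice. Choose $A$ such that the $r_{j,x}$ are $(A,R)$-tame, and put $\varphi_0=\varphi/\int\varphi$. For $z=(x,\xi)$ and $z'=(x',\xi')$ in $U_j$ let
$$
\mathcal K_{z,z'}=\kappa(x-x')\,\widehat{\psi_x\varphi_0}(\xi-\xi').
$$
We have $\mathcal K_{z,z}=1+O(\theta)$ and $|\widehat{\psi_x\varphi_0}|\le Ce^{-(A+2)\Omega}$. Moreover,
$$
\sum_{\substack{(x,\xi)\in U\setminus\{0\}\\|x|\le2X}}|\kappa(x)|e^{-\Omega(\xi)}
\le\sum_{\substack{(x,\xi)\in U\setminus\{0\}\\|x|\le n^{-1/2}}}e^{-\Omega(\xi)}+CXn^{-1/3}.
$$
The right side tends to $0$ by dominated convergence, since no nonzero point of $U$ has $x=0$. Hence $\|\mathcal K-\mathrm{Id}\|\le1/2$ on $\ell^2(U_j)$, by Schur's test. By \eqref{eq:mod}, the same holds for the norm $\sup_z|b_z|/v(\xi)$. Solve $(\mathcal Kb)_z=\hat r_{j,x}(\xi)$ and set
$$
y_{j,l}=|J|^{-1}\varphi_0\sum_{z=(x,\xi)\in U_j}b_z\,e_{M_l}(-x)\,e_\xi .
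$$
The identity in \eqref{eq:interp} holds by the choice of $b$. Since $|b_z|\le2v(\xi)$, \eqref{eq:mod} gives $|\hat y_{j,l}|\le CXn^{-1}v$, so $y_{j,l}$ is tame. Finally, Schur's test and \eqref{eq:r} give
$$
\sum_l\|y_{j,l}\|_2^2=|J|^{-1}\sum_{z,z'}\kappa(x-x')\widehat{\varphi_0^2}(\xi-\xi')\,b_{z'}\overline{b_z}\le\frac{C\tau^2}n .
$$

\textbf{Step 4: the new pair.}
Apply Lemma \ref{lem:glue} to $m$ with $S=\{-M_0,\dots,-M_n\}$ and $c=e^{\sqrt nN}$. Define
$$
m_{k+1}=m^+,\qquad w_{k+1}=w+c^{-1}Y,\qquad Y=\sum_{j,l}y_{j,l}\,e_{M_l-M_j},
$$
where $0\le j\le n$, $1\le l\le n$ and $l\ne j$. By Lemma \ref{lem:freq}(a), the frequencies in $Y$ are $\Delta$-separated. For tame $y,y'$ and $|s|\ge\Delta$ we have $|\langle y,e_sy'\rangle|\le e^{CN-\Omega(\Delta)/2}$. Since $\Omega(\Delta)\ge n^9N$, it follows from \eqref{eq:interp} that $\|Y\|_2\le C\tau$.

If $y$ is tame and $|s|\le R'$, then \eqref{eq:l1} and \eqref{eq:l2} give
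$$
|\widehat{e_sy}|\le\exp\big(o(1)\ell_{R'}+\Omega(R')-\Omega\big).
$$
Since $\Omega(R')\le\frac32\ell_{R'}$ and $\log n=o(\Omega(R'))$, the function $w_{k+1}$ is $(2,R')$-tame. This proves (I1).

For tame $y$, and $s$ as in Lemma \ref{lem:glue}, we obtain from \eqref{eq:glue} that
\begin{equation}\label{eq:act}
\|m^+(D+\eta)(e_sy)-e_s\,m_s(D+\eta)y\|_2\le e^{-nN/2+\Omega(\eta)} .
\end{equation}
Here $m_s=m$ for $s=-M_j$. By Lemma \ref{lem:freq}(a), $m_s=c$ for $s=M_l-M_j-M_i$ whenever $l\notin\{j,i\}$. Taking $i=0$ shows that $m^+(D+\eta)w_{k+1}$ differs from $m(D+\eta)w+Y$ by at most $n^3e^{-nN/2+\Omega(\eta)}$ in $L^2$. Therefore
\begin{equation}\label{eq:incr}
B_{k+1}\le B_k+C\tau_k,\qquad\|u_{k+1}-u_k\|_2+\|w_{k+1}-w_k\|_2\le C\tau_k .
\end{equation}
Summing from $k_0$ and using \eqref{eq:start}, we get (I3), provided that $k_0$ is large.

To prove (I2), expand $\big[\sum_i\Gamma_{i,x}e_{-M_i},m^+(D)\big]w_{k+1}$ and apply \eqref{eq:act} with $\eta=0$ to each term. There are three kinds of terms.
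\begin{itemize}
\item The function $w$ contributes $\sum_je_{-M_j}[\Gamma_{j,x},m(D)]w$.
\item The summand $c^{-1}y_{j,l}e_{M_l-M_j}$, paired with $i\ne l$, contributes nothing. Indeed, $m^+(D)$ acts as $c$ both before and after the multiplication.
\item The same summand, paired with $i=l$, contributes
$$
e_{-M_j}\big(1-c^{-1}m(D)\big)(\Gamma_{l,x}y_{j,l}).
$$
\end{itemize}
By \eqref{eq:newwindow}, for every $x\in\Lambda$,
$$
[\overline{T_xg^{(k+1)}},m^+(D)]w_{k+1}
=\eps\lambda(x)\Big(\sum_{j}e_{-M_j}\Big(\sum_l\Gamma_{l,x}y_{j,l}-r_{j,x}\Big)+\mathcal R_x\Big).
$$
The remainder $\mathcal R_x$ collects the errors from \eqref{eq:act} and the terms containing $c^{-1}m(D)$. It is supported in $I$ and satisfies $\|\mathcal R_x\|_1\le n^4e^{CN-\sqrt nN}\le e^{-2N}$.

Take Fourier transforms at a point $(x,\xi)\in U$. If $x\in\Lambda'$, the sum over $j$ vanishes by \eqref{eq:interp}. If $\lambda(x)=0$, the whole expression vanishes. If $|x|>X$, tameness bounds it by $\lambda(x)n^3e^{CN}$, and we apply (H3) and (H4). In all cases its modulus is at most $e^{-2N}\lambda_{k+1}(x)=\eps_{k+1}^2\lambda_{k+1}(x)$. This proves (I2) and completes the induction.

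\textbf{Step 5: the limit.}
By \eqref{eq:incr}, $u_k\to u$ and $w_k\to w$ in $L^2(I)$. If $k_0$ is large, then $u$ is close to $\varphi$ and $w$ is close to $\varphi+e_{\Delta_*}\varphi$. By \eqref{eq:start}, $u$ and $w$ are linearly independent. Since $m_k$ is real, \eqref{eq:defect} and (I2) give
$$
\operatorname{Im}\big(V_gu\,\overline{V_gw}\big)=\lim_{k\to\infty}\operatorname{Im}\big(V_{g^{(k)}}u_k\,\overline{V_{g^{(k)}}w_k}\big)=0\quad\text{on }U.
$$
Thus $f=w+iu$ and $h=w-iu$ are linearly independent, and $|V_gf|=|V_gh|$ on $U$.
\end{proof}

\subsection{Choice of the windows}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $\Omega(r)=\sqrt{|r|}$, a large integer $R_1$, and
$$
n_k=R_k^{20},\qquad L_k=R_k^4,\qquad\chi_k(t)=1/\cosh(t/L_k).
$$
Then $R_{k+1}=R_k^{441}$, so $\eps_k$ decays faster than every power of $R_{k+1}$. Hence the series $\gamma=\sum_k\eps_k\chi_k\sum_{l=1}^{n_k}e_{M_{k,l}}$ converges in the Schwartz space.

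Let $g=e^{-\pi t^2}+s\gamma$ with $s\ne0$. For fixed $(\eta,\omega)$, the number $\widehat{g_\omega}(\eta)$ is a polynomial in $s$ with nonzero constant term. Outside a countable set of $s$, it is therefore nonzero at all rational points $(\eta,\omega)$. By \eqref{eq:amb}, this gives (i).

For (ii), let $I\subseteq K$ be an interval. A lattice containing a nonzero point of $\{0\}\times\R$ lies in some $a\Z\times\R$. It therefore suffices to verify the hypotheses of Proposition \ref{prop:it} with $g^{(1)}=s^{-1}e^{-\pi t^2}$, for which the limit window is $g/s$. We take
$$
\lambda_k=\chi_k,\qquad X_k=R_k^5,\qquad\theta_k=1/L_k .
$$
Condition (H4) holds because $\tau_k=R_k^3\eps_k+1/R_k$. For $|x|>X_k$ we have $\lambda_k(x)/\lambda_{k+1}(x)\le2e^{-|x|/(2L_k)}\le2e^{-R_k/2}$, which is (H3).

Let $\zeta$ be a compactly supported function of Gevrey order $3/2$ that equals $1$ on $I$. Let $O\subseteq\{|\operatorname{Im}t|<1\}$ be a bounded complex neighbourhood of its support. If $H$ is holomorphic on $O$, then Cauchy's estimates and Leibniz's rule give $|\widehat{\zeta H}(\xi)|\le Ce^{-c|\xi|^{2/3}}\sup_O|H|$. Hence $\|\zeta H\|_{(p)}\le C_p\sup_O|H|$. On $O$ we have, uniformly in $x\in\R$ and $i\le k$,
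$$
\Big|\frac{T_x\chi_k}{\lambda_k(x)}-1\Big|\le\frac C{L_k},\qquad|T_x\chi_i|+|T_xg^{(1)}|\le C\lambda_k(x).
$$
The first estimate gives (H1) with $\psi_{k,x}=1+\zeta\,(T_x\chi_k/\lambda_k(x)-1)$. The second gives (H2) with $G_{k,x}=\zeta\,\overline{T_xg^{(k)}}/\lambda_k(x)$, since $\|e_{-M_{i,l}}\|_{(p)}\le e^{pN_k}$ for $i<k$ and $\sum_i\eps_in_i<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
We first find a weight $\Omega$ that is not quasi-analytic and satisfies $\Omega(r)/\sigma(r)\to\infty$. Consider the weights $\sigma_j(r)=\min(\sigma(r),|r|\sigma(r_j)/r_j)$, which agree with $\sigma$ for $r\ge r_j$. Since $\sigma(r)/r\to0$, dominated convergence lets us choose $r_j$ with $\int_1^\infty\sigma_j(r)r^{-2}dr\le2^{-j}$. Take $\Omega=\sum_j\sigma_j$.

Let $n_k=O(k)$ be nondecreasing and tend to infinity so slowly that $2n_k^{44}\le\inf_{r\ge2^{k-1}}\Omega(r)/\sigma(r)$ for large $k$. Since $R_k\ge2^k$, we have for such $k$
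\begin{equation}\label{eq:slow}
\sigma(R_{k+1})\le n_k^{44}\sigma(R_{k-1})\le N_{k-1}/2 .
\end{equation}

Put $L=\diam K$. Choose nonnegative $\chi_k\in\mathcal D_\Omega$, supported in $[-L,L]$, that are eventually equal to $1$ on each compact subset of $(-L,L)$. By repeating terms we may assume that $\|\chi_k\|_{(1)}=O(k)$. A rapidly convergent positive combination of the $\chi_k$ gives $\chi\in\mathcal D_\Omega$ that is positive on $(-L,L)$ and zero elsewhere. Let $g^{(1)}=s\chi$.

By \eqref{eq:slow}, the $k$-th increment in \eqref{eq:window} has $\mathcal A_\sigma$-norm $O(k^2e^{-N_{k-1}/2})$. Since $N_k\ge c\,2^{k/2}$, the limit $g$ belongs to $\mathcal A_\sigma$. Choose $s$ such that $g$ has no rational zero in $(-L,L)$. For $|\omega|\le L$, the function $\widehat{g_\omega}$ is then entire and not identically zero. By \eqref{eq:amb}, $\R^2$ is a uniqueness set in $L^2(K)$.

Given $a>0$, choose a compact interval $I\subseteq K$ disjoint from $\pm L+a\Z$. For $x\in a\Z$, the interval $I-x$ is either contained in $(-L,L)$ or disjoint from $[-L,L]$. Put $\lambda_k(x)=1$ in the first case, which occurs for finitely many $x$, and $\lambda_k(x)=0$ in the second. For large $k$ we have $T_x\chi_k=\lambda_k(x)$ on $I$.

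Thus (H1) and (H3) hold with $\psi_{k,x}=1$, $\theta_k=0$ and a constant $X_k$. For (H2), replace all but finitely many of the $\chi_i$ in $g^{(k)}$ by $1$ and use $\sum_i\eps_in_i<\infty$. Condition (H4) follows from $R_k=O(k^{22}R_{k-1})$ and $\eps_k\le e^{-c\sqrt{R_{k-1}}}$. Proposition \ref{prop:it} completes the proof.
\end{proof}

\begin{remark}
The initial pair in Step 1 expresses the known instability of phase retrieval in infinite dimensions \cite{CCD,AG}. Removing a defect by ever faster oscillations is an idea that goes back to Nash \cite{Na}. A related failure of uniqueness in the smooth category is Boman's example for weighted Radon transforms \cite{Bo}.
\end{remark}

\section{Proof and discussion of Theorem \ref{thm:B}}

We show that a counterexample degenerates, at suitable complex frequencies, to a distribution with finite support. Finitely many translates suffice to exclude such distributions. The argument resembles complex-analytic proofs of Titchmarsh's convolution theorem. Its discrete counterpart is that the outermost nonzero diagonal of a matrix of rank two has at most two nonzero entries; see \cite{Ke} for this type of reasoning.

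Write $\Lp\phi(z)=\int\phi(t)e^{izt}dt$, $z=s+iy$, and $S_Y=\{0\le s\le Y,\ Y\le y\le2Y\}$.

\begin{lemma}\label{lem:grad}
Let $F=\Lp\phi$, where $0\ne\phi\in L^1[0,L]$ and $\|\phi\|_1\le1$. For $y>0$ put $q_F(z)=-y^{-1}\log|F(z)|\ge0$. Then
$$
\iint_{y\ge1}|\nabla q_F|\,e^{-|s|/y}\,\frac{ds\,dy}y<\infty,\qquad
\limsup_{Y\to\infty}\frac1{Y^2}\iint_{S_Y}q_F\le L .
$$
\end{lemma}

\begin{proof}
The factorization of bounded holomorphic functions in the upper half-plane \cite[Ch.~III]{Ko} gives
$$
q_F(z)=c+\int_\R\frac{d\nu(v)}{|z-v|^2}+\sum_j\frac1y\log\Big|\frac{z-\bar v_j}{z-v_j}\Big| .
$$
Here $c\ge0$, $\nu\ge0$, the $v_j$ are the zeros of $F$ in that half-plane, and $\mu=\nu+\sum_j2\operatorname{Im}(v_j)\delta_{v_j}$ satisfies $\int(1+|v|^2)^{-1}d\mu<\infty$. Since $|F|\le e^{-cy}$, the Paley--Wiener theorem gives $c\le L$. Computing the inner integral below shows that
$$
q_F(z)=c+\int\!\!\int_0^1\frac{d\tau}{Q_\tau}\,d\mu(v),\qquad Q_\tau=(1-\tau)|z-v|^2+\tau|z-\bar v|^2 .
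$$
Since $|\nabla Q_\tau|\le2\sqrt{Q_\tau}$, integration in $\tau$ yields
\begin{equation}\label{eq:q}
q_F-c\le\int\frac{d\mu(v)}{|z-v||z-\bar v|},\qquad|\nabla q_F|\le\int\frac{4\,d\mu(v)}{|z-v||z-\bar v|^2}.
\end{equation}

From $|z-\bar v|\ge y$ we get $|z|+|v|\le3(|z|/y)|z-\bar v|$. Hence the first kernel in \eqref{eq:q} has mean $O((Y+|v|)^{-2})$ over $S_Y$, and the second assertion follows by dominated convergence. Also, $(|z|/y)^3e^{-|s|/y}$ is bounded. The second kernel, multiplied by $e^{-|s|/y}/y$, is therefore at most
$$
\frac{C}{|z|\,|z-v|\,(|z|+|v|)^2}.
$$
Its integral over $|z|\ge1$ is $O((1+|v|^2)^{-1})$, which proves the first assertion.
\end{proof}

For $\alpha,\beta\in\R$ let $\delta_{\alpha,\beta}$ be the divided difference $\phi\mapsto-i\int_0^1\phi'(\alpha+\tau(\beta-\alpha))\,d\tau$. It has finite support, depends continuously on $(\alpha,\beta)$, and is linearly independent of $\delta_\alpha$.

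\begin{lemma}\label{lem:edge}
Let $\sigma$ be a quasi-analytic weight and let $V^1,V^2\subseteq L^2[0,L]$ be two-dimensional subspaces. There are $\zeta_n\in\C$ and $\eps_n\to0$ with the following property for each $V\in\{V^1,V^2\}$. There exist $\alpha,\beta\in[-100L,100L]$ and bases $v_{1,n},v_{2,n}$ of $e^{i\zeta_nt}V$ such that, for all $\xi\in\R$,
\begin{gather*}
\max_{a=1,2}|\Lp v_{a,n}(\xi)|\le(1+|\xi|)e^{\eps_n\sigma(\xi)},\\
\Lp v_{1,n}(\xi)\to\Lp\delta_\alpha(\xi),\qquad\Lp v_{2,n}(\xi)\to\Lp\delta_{\alpha,\beta}(\xi).
\end{gather*}
\end{lemma}

\begin{proof}
For each of the two spaces, let $F,H$ be the transforms of a basis, and let $W=FH'-HF'\not\equiv0$. The function $W$ is the transform of an element of $L^1[0,2L]$. Rescale the basis so that the functions underlying $F,H,W$ have $L^1$-norm at most $1$. Put
$$
\Phi_\xi(z)=F(z)H(z+\xi)-H(z)F(z+\xi).
$$
At a point $\zeta$ with $F(\zeta)W(\zeta)\ne0$ we define a basis of $e^{i\zeta t}V$ by
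$$
\Lp v_1(\xi)=F(\zeta+\xi)/F(\zeta),\qquad\Lp v_2(\xi)=\Phi_\xi(\zeta)/W(\zeta).
$$

Let $\Psi$ be the sum of $|\nabla q_F|+|\nabla q_W|$ over both spaces. On a horizontal line without zeros of $FW$ we have
\begin{equation}\label{eq:wr}
\Phi_\xi(z)=F(z)F(z+\xi)\int_0^\xi\frac{W}{F^2}(z+t)\,dt .
\end{equation}
With $\mathcal O=y\,\big|\int_0^\xi\Psi(z+t)\,dt\big|$, which bounds the oscillation of $\log|F|$ and $\log|W|$ on the segment, it follows that
\begin{equation}\label{eq:osc}
|F(z+\xi)|\le|F(z)|e^{\mathcal O},\qquad|\Phi_\xi(z)|\le|\xi||W(z)|e^{4\mathcal O}.
\end{equation}

\textbf{Step 1: choice of the points.}
Let
$$
a_j=\iint_{2^j\le y\le2^{j+1}}\Psi\,e^{-|s|/y}\,\frac{ds\,dy}y,\qquad a_j^*=\sum_{k\ge j}2^{-(k-j)/2}a_k .
$$
By Lemma \ref{lem:grad}, $\sum_ja_j^*<\infty$. Quasi-analyticity means that $\sum_j2^{-j}\sigma(2^j)=\infty$. Hence there is a sequence of indices $j\to\infty$ along which, with $Y=2^j$,
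\begin{equation}\label{eq:good}
a_j^*\le\eps\,\sigma(Y)/Y,\qquad\eps=\eps(j)\to0 .
\end{equation}
For large $j$ in this sequence, choose $\zeta=s_0+iy_0\in S_Y$ such that, for both spaces, $FW$ has no zero on the horizontal line or the ray through $\zeta$, and
\begin{enumerate}
\item[(i)] $\int_{-r}^r\Psi(\zeta+t)\,dt\le Ca_j\,r/Y$ for $0<r\le Y$;
\item[(ii)] $\int_1^\infty\Psi(r\zeta)\,r^{-1/2}|\zeta|\,dr\le Ca_j^*$;
\item[(iii)] $q_F(\zeta),q_W(\zeta)\le100L$.
\end{enumerate}
Such a point exists because, for a suitable absolute constant $C$, each condition fails on less than a quarter of $S_Y$. For (i), apply the Hardy--Littlewood maximal inequality on each horizontal segment $|s|\le2Y$. For (ii), the mean of the left side over $S_Y$ is $O(a_j^*)$ by Fubini's theorem. For (iii), use Lemma \ref{lem:grad} and Chebyshev's inequality.

\textbf{Step 2: the bounds.}
If $|\xi|\le Y$, apply \eqref{eq:osc} at $z=\zeta$. By (i), \eqref{eq:good} and \eqref{eq:scale}, we have $\mathcal O\le Ca_j|\xi|\le C\eps\sigma(\xi)$, as required.

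Now let $|\xi|>Y$, and take $k$ with $2^{k-3}\le|\xi|<2^{k-2}$. There is a height $\rho\in[2^k,2^{k+1}]$, free of zeros, with
$$
\int_\R\Psi(s+i\rho)e^{-|s|/\rho}\,ds\le2a_k\le2\sqrt{\rho/Y}\,a_j^* .
$$
Pass from $\zeta$ along its ray to height $\rho$, using (ii), and then move horizontally. This gives
$$
|q_W(s+i\rho)-q_W(\zeta)|\le Ce^{|s|/\rho}\sqrt{\rho/Y}\,a_j^* .
$$
The quantity $\mathcal O/\rho$ at $z=s+i\rho$ obeys the same bound. By \eqref{eq:osc},
$$
\log|\Phi_\xi(s+i\rho)/\xi|\le-\rho\,q_W(\zeta)+C\rho\,e^{|s|/\rho}\sqrt{\rho/Y}\,a_j^* .
$$

The subharmonic function $\log|\Phi_\xi/\xi|$ is nonpositive in the strip $0\le y\le\rho$, since $|\Phi_\xi|\le2\le|\xi|$. The harmonic measure of the upper boundary, seen from $\zeta$, has mass $y_0/\rho$. As $y_0\le\rho/2$ and $0\le s_0\le\rho$, its density satisfies
$$
\frac1{2\rho}\,\frac{\sin(\pi y_0/\rho)}{\cosh(\pi(s-s_0)/\rho)+\cos(\pi y_0/\rho)}\le\frac{CY}{\rho^2}e^{-\pi|s|/\rho}.
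$$
Consequently, by \eqref{eq:good} and \eqref{eq:scale},
$$
\log|\Phi_\xi(\zeta)/\xi|\le-y_0q_W(\zeta)+CY\sqrt{\rho/Y}\,a_j^*\le\log|W(\zeta)|+C\eps\sigma(\xi).
$$
The same argument applied to $F(\cdot+\xi)$ gives $\log|F(\zeta+\xi)|\le\log|F(\zeta)|+C\eps\sigma(\xi)$.

\textbf{Step 3: convergence.}
By (iii), we may pass to a subsequence along which $q_F(\zeta)\to\alpha$ and $q_W(\zeta)\to\alpha+\beta$, for both spaces. We have $F'/F=iq_F-y(\partial_s-i\partial_y)q_F$, and likewise for $W$. Since $a_j\to0$, condition (i) shows that
$$
F(\zeta+\xi)/F(\zeta)\to e^{i\alpha\xi},\qquad W(\zeta+\xi)/W(\zeta)\to e^{i(\alpha+\beta)\xi},
$$
locally uniformly on $\R$. By \eqref{eq:wr},
$$
\Phi_\xi(\zeta)/W(\zeta)\to e^{i\alpha\xi}\int_0^\xi e^{i(\beta-\alpha)t}\,dt=\Lp\delta_{\alpha,\beta}(\xi).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Translating $K$ and $g$ together, we may assume that $K\subseteq[0,L]$ with $L=\diam K$. For $x,\eta\in\R$ put
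$$
m_{x,\eta}(t,t')=\overline{g(t-x)}\,g(L-t'-x)\,e^{i\eta(t+t')}.
$$
Let $\mathcal C$ be the family of distributions
$$
\Theta=\sum_{p,p'=1}^2c_{pp'}\,\vartheta_p\otimes\vartheta'_{p'},\qquad\sum|c_{pp'}|^2=1,
$$
where $(\vartheta_1,\vartheta_2)=(\delta_\alpha,\delta_{\alpha,\beta})$, $(\vartheta_1',\vartheta_2')=(\delta_{\alpha'},\delta_{\alpha',\beta'})$, and $\alpha,\beta,\alpha',\beta'$ lie in $[-100L,100L]$. Its members are nonzero and finitely supported, and they are parametrized continuously by a compact set.

\textbf{Step 1: choice of $\Lambda$.}
We claim that every $\Theta\in\mathcal C$ satisfies $\Theta(m_{x,\eta})\ne0$ for some $(x,\eta)$. Suppose not. Differentiation in $\eta$ shows that $P(t+t')\Theta$ annihilates every $m_{x,0}$, for every polynomial $P$. These distributions form a finite-dimensional space. It contains an eigenvector $\Theta_0\ne0$ of multiplication by $t+t'$, with some real eigenvalue $L+\omega$.

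Then $\Theta_0$ depends only on the restriction of a test function to the line $t+t'=L+\omega$. On this line $m_{x,0}=g_\omega(t-x)$. So a nonzero compactly supported distribution annihilates all translates of $g_\omega\in L^1(\R)$, and taking Fourier transforms gives $g_\omega=0$. However, by Levinson's theorem \cite[Ch.~VII]{Ko}, a nonzero element of $\mathcal A_\sigma$ with $\sigma$ quasi-analytic cannot vanish on an interval. Hence $g$ is nonzero on a dense open set, and so is $g_\omega$. This contradiction proves the claim.

By compactness, there are finitely many open intervals with the following property: if $\Lambda$ meets each of them, then every $\Theta\in\mathcal C$ satisfies $\Theta(m_{x,\eta})\ne0$ for some $x\in\Lambda$ and $\eta\in\R$. For every small $a$, there is a finite set $\Lambda\subseteq a\Z$ of this kind.

\textbf{Step 2: uniqueness.}
Let $f,h\in L^2(K)$ satisfy $|V_gf|=|V_gh|$ on $\Lambda\times b\Z$. The functions $|V_gf(x,\cdot)|^2$ and $|V_gh(x,\cdot)|^2$ are integrable and bandlimited to $[-L,L]$. By the sampling theorem, the equality extends to $\Lambda\times\R$. Put $\tilde f(t)=\overline{f(L-t)}$ and $k=f\otimes\tilde f-h\otimes\tilde h$. Then
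\begin{equation}\label{eq:ann}
\iint e^{i\zeta(t+t')}k(t,t')\,m_{x,\eta}(t,t')\,dt\,dt'=0,\qquad x\in\Lambda,\ \eta\in\R,
\end{equation}
for real $\zeta$, and by analytic continuation for all $\zeta\in\C$.

Suppose that $f\not\sim h$, so that $k\ne0$. Apply Lemma \ref{lem:edge} to two-dimensional spaces containing $f,h$ and $\tilde f,\tilde h$, respectively. A nonzero multiple of $e^{i\zeta_n(t+t')}k$ has the form
$$
k_n=\sum_{p,p'}c^{(n)}_{pp'}\,v_{p,n}\otimes v'_{p',n},\qquad\sum|c^{(n)}_{pp'}|^2=1 .
$$
Pass to a subsequence along which the coefficients converge. The transforms $\Lp k_n$ then converge pointwise on $\R^2$ to $\Lp\Theta$ for some $\Theta\in\mathcal C$. For large $n$ they are bounded by a fixed multiple of $E(\xi,\xi')=e^{(\sigma(\xi)+\sigma(\xi'))/(2\pi)}$.

Since $g\in\mathcal A_\sigma$, we can write
$$
m_{x,\eta}(t,t')=\iint\mu(\xi,\xi')e^{i(\xi t+\xi't')}\,d\xi\,d\xi',\qquad\iint|\mu|E<\infty .
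$$
Thus \eqref{eq:ann} says that $\iint\mu\,\Lp k_n=0$. Dominated convergence gives $\Theta(m_{x,\eta})=0$ for all $x\in\Lambda$ and $\eta\in\R$, contrary to the choice of $\Lambda$.
\end{proof}

\begin{remark}
The admissible step $a$ in Theorem \ref{thm:B} comes from a compactness argument and is not explicit. The threshold is proved to be sharp for rectangular lattices only. We do not know whether every non-quasi-analytic class contains a window with both properties of Theorem \ref{thm:A}.

In dimension $d\ge2$, tensoring the window of Theorem \ref{thm:A} with a Gaussian gives a counterexample for all lattices with a diagonal generating matrix. We have not treated general lattices, or the analogue of Theorem \ref{thm:B}, in higher dimensions.
\end{remark}

\end{document}
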